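# Exact Decorrelation Exponents of Binary Projections for Fingerprinting Gaussian Data with Unknown Correlation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A common digital fingerprint consists of the signs of $L$ projections of $N$ correlated samples onto random $\pm1$ vectors. This paper asks how close to uniform the fingerprint can be if the $\pm1$ vectors are designed, without knowledge of the correlation and with permission to ignore the last samples. For Gauss-Markov data with unknown coefficient $|\rho|\le r<1$, the least worst-case entropy deficit per bit is $\exp(-(\kappa+o(1))N/L)$ as first $L$ and then $N/L$ tend to infinity. Here $\kappa=\pi(1-r^2)/\mathrm{AGM}(1,r^2)$, and AGM is the arithmetic-geometric mean. Integer entries of any fixed size give the same exponent. For the class of all stationary Gaussian data with lag-$k$ correlation at most $r^k$ in modulus, the exponent is $4\ln(1/r)$, and the total deficit can be made to vanish up to a sharp threshold $L\sim4\ln(1/r)N/\ln N$.**

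## I. Introduction

A digital fingerprint is a short binary description of multimedia content. It is usually obtained by applying a content-independent linear map, called the key, and retaining the signs of the outputs. Ideally these bits are independent and unbiased, so the key has to remove correlations that its designer does not know.

The Karhunen-Loève transform (KLT) removes them exactly, but depends on the data covariance [2]. The Discrete Cosine Transform (DCT) does not, and is asymptotically equivalent to the KLT for Markov data [3], [4]. The low-rank difference between the two is now known in detail [5], [6]. These transforms have real entries. Approximations with small integer entries have been designed for short blocks [7], but such designs do not reveal what a small alphabet permits as the dimension grows.

Farhadzadeh *et al.* [1] studied keys with independent $\pm1$ entries. For Gauss-Markov data they proved that, with high probability, every off-diagonal output covariance is $O(\sqrt{\ln L/N})$. These small correlations accumulate, however. Even for white data, a random key loses at least a constant times $L^2/N$ in entropy (Remark 1), so the loss can vanish only if $L=o(\sqrt N)$.

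This raises the question of *how well the best $\pm1$ key decorrelates a source whose correlation is unknown*. To our knowledge, it has not been posed before. For one-dimensional Gaussian data, and keys that may ignore the last samples, we prove the following.

1. At a large fixed compression ratio $N/L$, the optimal deficit per bit is exponentially small in $N/L$. We find the exact exponent for Gauss-Markov data with $|\rho|\le r$, and for stationary data with correlations dominated by $r^k$.
2. For both classes, the longest fingerprint with vanishing total deficit has length of order $N/\ln N$. The constant is exact for the second class, and is determined within a factor $\pi/2$ for the first.
3. The same limits on the length hold for randomized keys with integer entries of size $N^{o(1)}$.

The closest earlier converse is the Tang-Fan-Matsufuji bound $L(Z+1)\le N$ for $L$ sequences of period $N$ with a zero-correlation zone of width $Z$ [8]. It assumes that autocorrelation sidelobes vanish along with cross-correlations. Decorrelation imposes no such assumption, and the DCT shows that our converse is false for real keys. We replace the assumption by an arithmetic dichotomy for integer sequences. This is a finite-length relative of the theorems of Szegő, Helson, and Borichev, Sodin and Weiss [10], by which finitely valued sequences with a spectral gap are periodic. Our constructions borrow the Hadamard spreading of complementary sequences used in loosely synchronous codes [9], and the orthogonal designs of Das and Rajan [11]. The optimal Gauss-Markov key uses small prescribed sidelobes, where those codes use zero sidelobes.

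Section II contains the statements and proofs. Section III evaluates the constants, and Section IV concludes.

**Notations:** Logarithms are natural. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\operatorname{off}\mathbf G$ is $\mathbf G$ with its diagonal erased. Vectors are extended by zero to sequences on $\mathbb Z$, on which $S$ is the unit delay. A *symmetric polynomial* of degree at most $m$ is $\phi(z)=\sum_{|k|\le m}\phi_kz^k$ with real $\phi_k=\phi_{-k}$, and $\|\phi\|$ is the Euclidean norm of its coefficients. The number $r\in(0,1)$ is fixed, and $\Lambda=(1+r)/(1-r)$. Positive constants $c,C$ may depend on $r$ and on fixed tolerances, but not on $N$, $L$ or $Q$.

## II. Statistical Analysis

The data $\mathbf X$ are $N$ consecutive samples of a zero-mean stationary Gaussian process with covariance $\mathbf K=(\rho_{s-t})$, $\rho_0=1$. We consider two classes:

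$$\mathcal M_r=\{\rho_k=\rho^{|k|}:\ |\rho|\le r\}\ \subset\ \mathcal S_r=\{|\rho_k|\le r^{|k|}\text{ for all }k\}.$$

Their spectral densities show that $0\prec\mathbf K\preceq\Lambda\mathbf I$ on $\mathcal S_r$, and $\mathbf K\succeq\Lambda^{-1}\mathbf I$ on $\mathcal M_r$.

A *$Q$-key* is an $L\times N$ matrix $\mathbf w$ whose rows are nonzero integer vectors with entries in $[-Q,Q]$, scaled to unit norm. It is *binary* if, before scaling, its first $N'\le N$ columns have entries $\pm1$ and the others vanish. The zero columns serve only to avoid arithmetic conditions on $N$.

The fingerprint is $\mathbf B_{\mathbf x}=\operatorname{sign}(\mathbf w\mathbf X)\in\{\pm1\}^L$. Its *deficit*

$$D(\mathbf w,\mathbf K)=L\ln2-H(\mathbf B_{\mathbf x})$$

is its relative entropy from the uniform law, so deleting rows cannot increase it. For a class $\mathcal C$, put

$$\Delta_Q(\mathcal C;N,L)=\inf_{\mathbf W}\ \sup_{\mathbf K\in\mathcal C}\ \mathbb E\,D(\mathbf W,\mathbf K),$$

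where $\mathbf W$ ranges over random $Q$-keys with arbitrary distribution. Restricting to binary keys defines $\Delta_{\rm b}\ge\Delta_Q$.

The answers involve the constants

$$\lambda(\mathcal S_r)=\ln\frac1r,\qquad 
\lambda(\mathcal M_r)=\int_r^1\frac{(1-r^2)\,dx}{\sqrt{(x^2-r^2)(1-r^2x^2)}}=\frac{\pi(1-r^2)}{4\,\mathrm{AGM}(1,r^2)}.\tag{1}$$

The last equality is Gauss's formula for the complete elliptic integral. With $x=e^{-t}$ and $b=\ln(1/r)$, the integral becomes $\int_0^b(1-\sinh^2t/\sinh^2b)^{-1/2}dt$. Since $\sinh t/\sinh b\le t/b$,

$$\lambda(\mathcal S_r)<\lambda(\mathcal M_r)\le\tfrac\pi2\lambda(\mathcal S_r).\tag{2}$$

### A. Entropy and Residual Correlation

**Lemma 1.** Let $\mathbf Y\sim\mathcal N(\mathbf 0,\mathbf G)$ in $\mathbb R^L$ have positive variances, and let $D$ be the deficit of its signs. Then

$$\|\operatorname{off}\mathbf G\|_1\le19\Lambda\sqrt{LD}\qquad\text{if }\max_iG_{ii}\le\Lambda,\tag{3a}$$

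$$D\le\frac{\|\operatorname{off}\mathbf G\|_F^2}{4\mu^2}\qquad\text{if }\mathbf G\succeq\mu\mathbf I,\ \mu>0.\tag{3b}$$

*Proof:* Let $\mathbf R$ be the correlation matrix of $\mathbf Y$, and $\boldsymbol\Sigma$ the covariance of its signs. Let $\mathbf Z$ be symmetric with zero diagonal and $\|\mathbf Z\|\le1/8$. For uniform signs $\boldsymbol\varepsilon$ and independent standard Gaussian vectors $\mathbf g,\mathbf g'$,

$$\mathbb Ee^{\boldsymbol\varepsilon^T\mathbf Z\boldsymbol\varepsilon}\overset{(a)}\le\mathbb Ee^{4\mathbf g^T\mathbf Z\mathbf g'}=\det(\mathbf I-16\mathbf Z^2)^{-1/2}\le e^{16\|\mathbf Z\|_F^2},$$

where (a) uses decoupling [12, Thm. 6.1.1] and $\cosh x\le e^{x^2/2}$. The variational formula for relative entropy therefore gives $D\ge\operatorname{tr}(\mathbf Z\boldsymbol\Sigma)-16\|\mathbf Z\|_F^2$.

Take $\mathbf Z=t\operatorname{off}(\operatorname{sgn}(\boldsymbol\Sigma-\mathbf I))$, with the matrix sign function and $t=\|\boldsymbol\Sigma-\mathbf I\|_1/(32L)\le1/16$. This yields $\|\boldsymbol\Sigma-\mathbf I\|_1\le8\sqrt{LD}$.

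By the arcsine law, $R_{ij}=\sin(\pi\Sigma_{ij}/2)$. In terms of entrywise products,

$$\mathbf R-\mathbf I=\sum_{k\ge0}\frac{(-1)^k(\pi/2)^{2k+1}}{(2k+1)!}\,(\boldsymbol\Sigma-\mathbf I)\circ\boldsymbol\Sigma^{\circ2k}.$$

Entrywise multiplication by a correlation matrix preserves positivity and trace, so it does not increase the trace norm of a symmetric matrix. Hence $\|\mathbf R-\mathbf I\|_1\le\sinh(\pi/2)\|\boldsymbol\Sigma-\mathbf I\|_1$. Since $8\sinh(\pi/2)<19$, (3a) follows.

For (3b), put $\varphi(t)=-\ln\det(\operatorname{diag}\mathbf G+t\operatorname{off}\mathbf G)$. Data processing gives $D\le(\varphi(1)-\varphi(0))/2$. Finally, $\varphi'(0)=0$ and $\varphi''\le\|\operatorname{off}\mathbf G\|_F^2/\mu^2$ on $[0,1]$. ∎

**Remark 1.** Take the random key of [1], white data, and $2\le L\le N$. The matrix $\mathbf A=\mathbf W\mathbf W^T-\mathbf I$ satisfies $\mathbb E\operatorname{tr}\mathbf A^2=L(L-1)/N$ and $\mathbb E\operatorname{tr}\mathbf A^4\le L^4/N^3+6L^3/N^2$. Hölder's inequality gives $(\mathbb E\|\mathbf A\|_1)^2\ge(\mathbb E\operatorname{tr}\mathbf A^2)^3/\mathbb E\operatorname{tr}\mathbf A^4$. By (3a), $\mathbb ED\ge cL^2/N$.

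### B. Integer Key Analysis

**Proposition 1 (Decorrelation limit of integer keys).** Let $\mathcal C$ be $\mathcal M_r$ or $\mathcal S_r$, and let $\lambda=\lambda(\mathcal C)$. For every $\epsilon>0$ there are $C,L_0$ such that, whenever $L_0\le L\le N\le L^{6/5}$ and $1\le Q\le N$,

$$\Delta_Q(\mathcal C;N,L)\ge L\,(2Q)^{-C}\exp\Big(-(4+\epsilon)\lambda\frac NL\Big).\tag{4}$$

The idea is that a small deficit makes filtered copies of different rows nearly orthogonal. If each row has many independent filtered copies, there is not enough room for all of them. The next lemma shows that an integer row does have many, unless half its energy lies in one small subspace.

**Lemma 2 (Arithmetic dichotomy).** Let $n$ exceed an absolute constant, and let $Q\le e^n$. There is a space $\mathcal V$ of real sequences, of dimension at most $2n^4\lceil N/n^6\rceil$, such that every row $w$ of every $Q$-key satisfies at least one of the following:

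(i) The projection of $w$ onto $\mathcal V$ has squared norm at least $1/2$.

(ii) The matrix $\boldsymbol\Gamma_w=(\langle S^jw,S^kw\rangle)_{0\le j,k<n}$ has determinant at least $(2n^7Q^2)^{-n}$.

*Proof:* Cover the $N$ positions by $\lceil N/n^6\rceil$ consecutive blocks of length $n^6$. Let $\Omega$ be the set of roots of unity of algebraic degree at most $n$. Euler's totient of $k$ is at least $\sqrt{k/2}$, so $|\Omega|\le2n^3$. Let $\mathcal V$ consist of the real sequences supported on the blocks that agree on each block with a linear combination of $t^j\zeta^t$, where $0\le j<n$ and $\zeta\in\Omega$. It has the stated dimension.

Write $w=x/\|x\|$ with $x$ integer and bounded by $Q$, and suppose that (ii) fails. Minkowski's theorem gives a nonzero $q\in\mathbb Z^n$ with $q^T\boldsymbol\Gamma_wq\le n(\det\boldsymbol\Gamma_w)^{1/n}$. Viewing $q$ as a polynomial,

$$\|q(S)x\|^2\le\frac{\|x\|^2}{2n^6Q^2}.$$

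After dividing by a power of the variable, we may assume $q(0)\ne0$.

Call a block *good* if $q(S)x$ vanishes on it. This sequence is integer valued, so at most $\|x\|^2/(2n^6Q^2)$ blocks are not good. They carry at most half the energy of $x$. It therefore suffices to show that $x$ has the form defining $\mathcal V$ on each good block.

On a good block starting at $t_0$, the sequence $x$ agrees with a two-sided rational solution $y$ of $q(S)y=0$. Assume $y\ne0$. Its minimal recurrence has order $k<n$ and an invertible rational companion matrix $\mathbf T$. The Hankel matrices $\mathbf Y_t=(y(t_0+t+a+b))_{0\le a,b<k}$ satisfy $\mathbf Y_t=\mathbf T^t\mathbf Y_0$. Moreover, $\mathbf Y_0$ is invertible. Otherwise a nontrivial combination of $k$ consecutive shifts of $y$ would vanish at $k$ consecutive points, hence everywhere, contradicting minimality.

For $t=n^5$, all entries of $\mathbf Y_0$ and $\mathbf Y_t$ come from the block. Thus $\det(z\mathbf Y_0-\mathbf Y_t)$ is a nonzero integer polynomial, bounded by $(2nQ)^n$ on the unit circle. It vanishes at $\zeta^t$ for every eigenvalue $\zeta$ of $\mathbf T$. The logarithmic Weil height of a root is at most the logarithm of the Mahler measure, so

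$$n^5\operatorname{ht}(\zeta)=\operatorname{ht}(\zeta^t)\le n\ln(2nQ)\le2n^2.$$

By Dobrowolski's theorem [13], a nonzero algebraic number of degree at most $n$ that is not a root of unity has height at least $c/(n\ln^3n)$, with $c$ absolute. For large $n$, every eigenvalue of $\mathbf T$ therefore lies in $\Omega$, and $y$ has the required form. ∎

To obtain the exact constant, we count dimensions only near frequency zero.

**Lemma 3 (Low-pass filters).** For $0<\alpha\le\pi/2$ and $0<\gamma<1$ there is $c_0>0$ with the following property. For all large $m$, there is a space of symmetric polynomials of degree at most $m$, of dimension at least $(1-\gamma)\alpha m/\pi$, on which

$$|\phi(e^{\mathrm i\theta})|\le e^{-c_0m}\|\phi\|\qquad(\alpha\le|\theta|\le\pi).$$

*Proof:* Put $k=\lfloor\gamma m/3\rfloor$, $m'=m-k$, $\alpha'=(1-\gamma/3)\alpha$ and $n=2m+1$. Fix $t$ strictly between $\cos^2(\alpha/2)$ and $\cos^2(\alpha'/2)$. Let $g(e^{\mathrm i\theta})$ be the probability that a Binomial$(k,\cos^2(\theta/2))$ variable is at least $tk$. This is a symmetric polynomial of degree at most $k$. By Hoeffding's inequality [14], for large $m$ we have $g\ge1/2$ on $|\theta|\le\alpha'$ and $0\le g\le e^{-cm}$ on $\alpha\le|\theta|\le\pi$.

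Consider the symmetric polynomials $p$ of degree at most $m'$ that vanish at every node $\theta_j=2\pi j/(2m'+1)$ with $\alpha'<|\theta_j|\le\pi$. They form a space of dimension at least $\alpha'm'/\pi\ge(1-\gamma)\alpha m/\pi$. Parseval's identity at the nodes gives, with maxima over the unit circle,

$$\max|p|\le\sqrt n\max_j|p(e^{\mathrm i\theta_j})|\le2\sqrt n\max|gp|\le2n\|gp\|.$$

The products $gp$ form the required space. ∎

We also need a harmonic measure. Let $\mathcal E=[-r,r]$ for $\mathcal M_r$, and $\mathcal E=\{|z|\le r\}$ for $\mathcal S_r$. Let $\omega$ be the continuous function on the closed unit disc that equals $1$ on $\mathcal E$, vanishes on the circle, and is harmonic elsewhere. For $\mathcal S_r$, it equals $\ln(1/|z|)/\lambda$ outside $\mathcal E$. For $\mathcal M_r$,

$$\omega(z)=\frac{1-r^2}{\lambda}\operatorname{Re}\int_z^1\frac{dx}{\sqrt{(x^2-r^2)(1-r^2x^2)}}.$$

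Indeed, the square root is single valued in the slit disc. The differential is purely imaginary along the slit, and along the circle it equals $\mathrm i\,d\theta/|1-r^2e^{2\mathrm i\theta}|$. The normalization is (1). Hence, for $\mathcal M_r$ and uniformly in $\theta$,

$$\lim_{s\uparrow1}\frac{\omega(se^{\mathrm i\theta})}{\ln(1/s)}=\frac1\lambda\cdot\frac{1-r^2}{|1-r^2e^{2\mathrm i\theta}|}\le\frac1\lambda,\quad\text{with equality at }\theta=0.\tag{5}$$

*Proof of Proposition 1:* Fix a small $\gamma>0$. Choose $\alpha\in(0,\pi/2]$ so that, for all small $\beta>0$,

$$\omega(e^{-\beta+\mathrm i\theta})\ge(1-\gamma)\beta/\lambda\qquad(|\theta|\le\alpha).\tag{6}$$

Take $c_0$ from Lemma 3, and fix such a $\beta\le c_0/8$. Put

$$m=\Big\lceil\frac{N}{(1-4\gamma)L}+C_1\ln(2Q)\Big\rceil,\qquad n=2m+1,\qquad\delta=\exp\Big(-2\lambda m\frac{1+\gamma}{1-\gamma}\Big).$$

We take $C_1$ large, which makes $m$ large and $Q\le e^n$, and then take $L_0$ large. Note that $n=O(L^{1/5})$.

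Fix a random $Q$-key with rows $w_i$. Define

$$\mathbf A_0=\operatorname{off}(\mathbf W\mathbf W^T),\qquad\mathbf A_k=\operatorname{off}\big(\mathbf W(S^k+S^{-k})\mathbf W^T\big)\quad(k\ge1).$$

Then $\operatorname{off}(\mathbf W\mathbf K\mathbf W^T)=\sum_{k\ge0}\rho_k\mathbf A_k$, which is the expansion used in [1]. Since $\|\mathbf W\|_F^2=L$, we have $\|\mathbf A_k\|_1\le4L$. Put

$$\mathbf F(z)=\sum_{k=0}^{m^2}\mathbf A_kz^k,\qquad\psi(z)=\frac1L\mathbb E\|\mathbf F(z)\|_1.$$

We claim that $\max_{\mathcal E}\psi>\delta$. Suppose the contrary.

*Step 1: Filtered rows are nearly orthogonal.* The function $\psi$ is a norm of a vector-valued polynomial, so $\ln\psi$ is subharmonic. It satisfies $\psi\le n^2$ on the closed disc. The two-constants theorem [15] gives

$$\psi(z)\le n^2\delta^{\omega(z)}.\tag{7}$$

Let $\phi_1,\dots,\phi_h$ be an orthonormal basis of the space in Lemma 3. Let $\mathbf E_{ab}$ be the off-diagonal part of $(\langle\phi_a(S)w_i,\phi_b(S)w_j\rangle)_{i,j}$. It is the constant coefficient of $\mathbf F\phi_a\phi_b$, and hence the mean of this function over $z=e^{-\beta+\mathrm i\theta}$.

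The maximum principle gives $|z^m\phi_a(z)|\le\sqrt n$ in the disc. For $|\theta|\le\alpha$, (6) and (7) therefore give

$$\psi\,|\phi_a\phi_b|\le n^2e^{-2(1+\gamma)\beta m}\cdot ne^{2\beta m}=n^3e^{-2\gamma\beta m}.$$

Now let $|\theta|>\alpha$. The stop band of Lemma 3 contains an arc of length $\pi/2$ ending at $e^{\mathrm i\theta}$, so its Poisson measure seen from $z$ is at least $1/4$. Hence $|z^m\phi_a(z)|\le\sqrt n\,e^{-c_0m/4}$. Since $\beta\le c_0/8$, the preceding bound holds here too. Consequently,

$$\sum_{a,b}\mathbb E\|\mathbf E_{ab}\|_1\le Ln^5e^{-2\gamma\beta m}.\tag{8}$$

*Step 2: Most rows have many independent filtered copies.* The squared projections of the rows onto $\mathcal V$ sum to at most the sum of the $\dim\mathcal V$ largest eigenvalues of $\mathbf W\mathbf W^T=\mathbf I+\mathbf A_0$. This is at most $\dim\mathcal V+\|\mathbf A_0\|_1$. Let $L_*$ count the rows satisfying (ii) of Lemma 2. Since $N\le nL$ and $0\in\mathcal E$,

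$$\mathbb EL_*\ge L-2\big(2L/n+2n^4+\delta L\big)\ge(1-\gamma)L.\tag{9}$$

Put $\tau=e^{-\gamma\beta m}$. All eigenvalues of $\boldsymbol\Gamma_w$ are at most $n$. For a row satisfying (ii), the number of eigenvalues below $\tau$ is thus at most

$$\frac{n\ln(2n^8Q^2)}{\gamma\beta m}\le\frac{\gamma\alpha m}\pi,$$

by the choice of $C_1$. The Gram matrix of $\phi_1(S)w,\dots,\phi_h(S)w$ is a compression of $\boldsymbol\Gamma_w$. By interlacing, at least $(1-2\gamma)\alpha m/\pi$ of its eigenvalues are at least $\tau$.

*Step 3: Dimension count.* Let $\mathbf G$ be the Gram matrix of all $hL$ vectors $\phi_a(S)w_i$. Write $\mathbf G=\mathbf G_0+\mathbf E$, where $\mathbf G_0$ retains the entries with $i=j$ and $\mathbf E=(\mathbf E_{ab})$.

All these vectors are supported on one interval of length $N+2m$. The discrete Fourier transform of this length splits $\mathbf G$ into positive semidefinite parts $\mathbf G_{\rm in}+\mathbf G_{\rm out}$, coming from frequencies inside and outside $[-\alpha,\alpha]$. They satisfy

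$$\operatorname{rank}\mathbf G_{\rm in}\le\frac{\alpha(N+2m)}\pi+1,\qquad\operatorname{tr}\mathbf G_{\rm out}\le hLe^{-2c_0m}.$$

Intersect $\ker\mathbf G_{\rm in}$ with the spectral subspace on which $\mathbf G_0\succeq\tau\mathbf I$, and take the trace of $\mathbf G_0=\mathbf G_{\rm in}+\mathbf G_{\rm out}-\mathbf E$ over the intersection. This gives

$$\tau\Big[L_*(1-2\gamma)\frac{\alpha m}\pi-\frac{\alpha(N+2m)}\pi-1\Big]\le hLe^{-2c_0m}+\|\mathbf E\|_1.$$

By (8), the right side has expectation at most $\tau L$ for large $m$. With (9), we obtain

$$(1-3\gamma)mL\le N+2m+2\pi L/\alpha.$$

Since $N\le(1-4\gamma)mL$, this is impossible for large $m$ and $L$. The claim follows.

*Step 4: Return to entropy.* Let $\Delta=\sup_{\mathbf K\in\mathcal C}\mathbb ED(\mathbf W,\mathbf K)$. For $\mathcal M_r$, (3a) and Jensen's inequality give

$$\max_{\mathcal E}\psi\le19\Lambda\sqrt{\Delta/L}+4r^{m^2}/(1-r).$$

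The class $\mathcal S_r$ contains $\rho_k=r^{|k|}\cos k\theta$ for every $\theta$. Fourier inversion in $\theta$ gives $r^k\mathbb E\|\mathbf A_k\|_1\le38\Lambda\sqrt{L\Delta}$, so $\max_{\mathcal E}\psi\le19\Lambda n^2\sqrt{\Delta/L}$.

In both cases the claim yields $\Delta\ge cLn^{-4}\delta^2$. For small $\gamma$ and large $m$, this is at least $Le^{-(4+\epsilon/2)\lambda m}$. Substituting the value of $m$ gives (4). ∎

**Remark 2.** Real entries or a known correlation can remove the obstruction.

*Large entries.* For Gauss-Markov data, $\mathbf K^{-1}$ differs in two bounded corner entries from a matrix that is diagonalized by the DCT $\mathbf U$ and has spectrum in $[\Lambda^{-1},\Lambda]$ [2], [6]. Hence $\|\operatorname{off}(\mathbf U\mathbf K\mathbf U^T)\|_F\le C$. Rounding $\mathbf U$ to multiples of $1/N$ changes it by at most $1/2$ in Frobenius norm. By (3b), $\Delta_Q(\mathcal M_r;N,N)\le C$ for $Q\ge2\sqrt N$. Conversely, (4) shows that a bounded deficit requires $Q\ge N^c$ for large $N$. Thus order $\ln N$ bits per entry are necessary and sufficient for a bounded deficit on $\mathcal M_r$ at $L=N$.

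*Known correlation.* Let $\rho=(\sqrt5-1)/2$. The covariance of two distinct variables $X_{3t}-X_{3t+1}-X_{3t+2}$ has the factor $1-\rho-\rho^2=0$. Applying a Hadamard matrix to them gives a binary key with $L=N/3$ and zero deficit.

### C. Binary Keys for Stationary Data

Both of our constructions end with the same *doubling* step. Let $\mathbf u$ be a binary key with columns $\mathbf u_t$, and put $\mathbf C_k=\sum_t\mathbf u_t\mathbf u_{t+k}^T$. Let $\mathbf e_0=(1,1)^T/\sqrt2$ and $\mathbf e_1=(1,-1)^T/\sqrt2$. The columns $\mathbf w_{2t+j}=\mathbf u_t\otimes\mathbf e_j$, $j\in\{0,1\}$, form a binary key with twice as many rows and columns. It satisfies

$$\mathbf w\mathbf K\mathbf w^T=\sum_{k\in\mathbb Z}\mathbf C_k\otimes\mathbf M_k,\qquad\mathbf M_k=\rho_{2k}\mathbf I+\rho_{2k+1}\mathbf e_0\mathbf e_1^T+\rho_{2k-1}\mathbf e_1\mathbf e_0^T.\tag{10}$$

Here $\mathbf M_{-k}=\mathbf M_k^T$, every $\mathbf M_k+\mathbf M_{-k}$ is diagonal, and $\mathbf M_0=\operatorname{diag}(1+\rho_1,1-\rho_1)$. Also $\|\mathbf M_k\|_F\le2r^{2k-1}$ for $k\ge1$.

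Below, $\mathbf H$ is a Hadamard matrix of order $P=2^a12^b$, with columns $\mathbf h_0,\dots,\mathbf h_{P-1}$. The ratio of consecutive orders of this form tends to one, because $\ln12/\ln2$ is irrational.

**Proposition 2 (Explicit binary key).** For every $\epsilon\in(0,1)$ there is $C$ such that, for all $1\le L\le N$,

$$\Delta_{\rm b}(\mathcal S_r;N,L)\le C\Big(L\,r^{(4-\epsilon)N/L}+\frac{L^2}{N^2}\Big).\tag{11}$$

*Proof:* Let $p\equiv3\pmod4$ be a prime with $p\ge7$, so that $p\nmid P$. Let $\chi$ be the Legendre symbol modulo $p$, with its zero values replaced by $1$. Then $\sum_{t\bmod p}\chi(t)\chi(t+k)=-1$ whenever $p\nmid k$.

Put $N_0=(p+1)P$. Let $\xi(t)$ equal $\chi(t)$ for $0\le t<pP$, equal $1$ for $pP\le t<N_0$, and vanish elsewhere. Define $\mathbf u_t=\xi(t)\mathbf h_{t\bmod P}/\sqrt{N_0}$. Then $\mathbf C_0=\mathbf I$, so $\|\mathbf C_k\|\le1$ and $\|\mathbf C_k\|_F\le\sqrt P$ for all $k$. Moreover,

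$$\mathbf C_k=\frac1{N_0}\sum_{v=0}^{P-1}\sigma_k(v)\,\mathbf h_v\mathbf h_{(v+k)\bmod P}^T,\qquad\sigma_k(v)=\sum_{\substack{0\le t<N_0\\t\equiv v\ (\mathrm{mod}\ P)}}\xi(t)\xi(t+k).$$

Let $1\le k<p$. Replace the summand by $\chi(t)\chi(t+k)$ for $t<pP$, and by $1$ for $t\ge pP$. Each $\sigma_k(v)$ then becomes $-1+1=0$, because its first $p$ indices cover all residues modulo $p$. Over all $v$, the replacement changes at most $k$ terms by at most $2$, and at most $k$ further terms by $1$. Hence $\sum_v|\sigma_k(v)|\le3k$ and $\|\mathbf C_k\|_F\le3k/(p+1)$.

By (10), the doubled key has covariance $\mathbf I\otimes\mathbf M_0+\mathbf E$, where

$$\|\mathbf E\|_F\le C(p^{-1}+\sqrt P\,r^{2p}),\qquad\|\mathbf E\|\le C(p^{-1}+r^{2p}).$$

For large $p$, (3b) applies with $\mu=(1-r)/2$. Thus this $2P\times2(p+1)P$ key has deficit at most $C(p^{-2}+Pr^{4p})$.

It remains to choose the parameters. If $N/L$ is bounded, (11) follows from $D\le L$. Otherwise take the least admissible $P\ge L/2$ and the largest admissible $p\le N/(2P)-1$, and keep $L$ rows. The prime number theorem for progressions gives $p\ge(1-\epsilon/4)N/L$ once $L$ and $N/L$ are large. For bounded $L$, we have $p\ge cN/L$ and $Pr^{4p}\le Cp^{-2}$. ∎

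**Remark 3.** This fingerprint is computed with $O(N)$ additions and two Hadamard transforms of order $P$. The bound holds for every choice of $\mathbf H$, so its rows and columns may be secretly permuted and negated.

### D. Binary Keys for Gauss-Markov Data

The key above suppresses each short lag separately. For Gauss-Markov data one can do better, by making different lags cancel for all $|\rho|\le r$ at once. In this subsection, $\lambda=\lambda(\mathcal M_r)$.

**Proposition 3 (Optimal Gauss-Markov key).** For every $\epsilon\in(0,1)$ and all sufficiently large fixed $\nu$,

$$\limsup_{L\to\infty}\frac1L\Delta_{\rm b}(\mathcal M_r;\lfloor\nu L\rfloor,L)\le e^{-(4-\epsilon)\lambda\nu}.\tag{12}$$

We first construct a nearly flat spectrum with the required cancellation, using the Hermite-Walsh interpolation method [16].

**Lemma 4.** Let $0<\lambda'<\lambda$. For all large $d$ there is a symmetric polynomial $f(y)=1+\sum_{k=1}^{d-1}f_k(y^k+y^{-k})$ with $\sum_{k\ge1}|f_k|\le1/d$ and

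$$|y^{d-1}f(y)|\le e^{-2\lambda'd}\qquad(0\le y\le r^2).$$

*Proof:* Fix $\lambda'<\lambda_1<\lambda_2<\lambda$. For $x=(y+1/y)/2$ with $0<|y|\le1$, put

$$V(x)=\ln(1/|y|)-2\min\{\lambda_2\,\omega(\sqrt y),\ \lambda_1\}.$$

This is well defined because $\omega$ is even. The minimum is superharmonic in the disc, and equals $\lambda_1$ near $[0,r^2]$. The function $V$ is continuous and vanishes on $[-1,1]$. At all other points close to this segment it is harmonic and, by (5), positive.

Hence $V$ is subharmonic on $\mathbb C$. Near infinity it is harmonic and equals $\ln|x|+O(1)$. By the Riesz representation [15], $V$ is a constant plus $\int\ln|x-t|\,d\sigma(t)$, for a compactly supported probability measure $\sigma$. Approximate $\sigma$ weakly by empirical measures of $d$ points of its support. This gives polynomials $q_d$ of degree $d$ such that $d^{-1}\ln|q_d|-V\to0$ uniformly on closed sets disjoint from that support. One such set is the ray $\mathcal R$ corresponding to $0<y\le r^2$.

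Choose an ellipse $\Gamma$ around $[-1,1]$, close enough to lie in the region of harmonicity and positivity, and leaving $\mathcal R$ outside. Then $V\ge4v$ on $\Gamma$ for some $v>0$. On a thinner ellipse, $V\le v$. For large $d$ we obtain $|q_d|\ge e^{3vd}$ on $\Gamma$ and, by the maximum principle, $|q_d|\le e^{2vd}$ on $[-1,1]$. Define

$$g_d(x)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{q_d(t)-q_d(x)}{q_d(t)(t-x)}\,dt,$$

a polynomial of degree less than $d$. Cauchy's formula gives $|g_d-1|\le Ce^{-vd}$ on $[-1,1]$. On $\mathcal R$ it gives

$$|g_d(x)|\le C|q_d(x)|/x\le y^{1-d}e^{-(2\lambda_1-o(1))d}.$$

Take real parts of the coefficients and substitute $x=(y+1/y)/2$. The resulting symmetric polynomial has constant coefficient $1+O(e^{-vd})$, and its other coefficients are $O(e^{-vd})$. Dividing by the constant coefficient gives $f$. ∎

*Proof of Proposition 3:* Fix $\lambda'<\lambda$ with $4\lambda'>(4-\epsilon)\lambda$. Let $d$ be the largest odd integer not exceeding $\nu-1$, and take $f$ from Lemma 4.

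*Step 1: Realizing the spectrum with signs.* Consider polynomials $p(y)=\sum_{|t|\le(d-1)/2}\varepsilon_ty^t$ with $\varepsilon_t=\pm1$. Draw the signs independently and uniformly. Then select $k\ge1$ with probability $d|f_k|$, and overwrite the $(k+1)$st sign by $\operatorname{sgn}(f_k)$ times the first. With the remaining probability, change nothing. This gives $\mathbb E\,p(y)p(1/y)=d\,f(y)$.

Approximate this distribution by one with dyadic probabilities. We obtain a power of two $J\ge2$ and sign polynomials $p_1,\dots,p_J$ such that

$$\tilde f(y)=\frac1{Jd}\sum_jp_j(y)p_j(1/y)\quad\text{satisfies}\quad\max_{[0,r^2]}|y^{d-1}\tilde f(y)|\le2e^{-2\lambda'd}.\tag{13}$$

Its degree is less than $d$, and $\tilde f_0=1$.

We use the following result of Das and Rajan [11, Thm. 1]. If $J\ge2$ is a power of two and $M=2^{J-1}$, there is an $M\times M$ matrix $\mathbf U$, all of whose entries are among $\pm x_j,\pm\bar x_j$ for $1\le j\le J$, such that $\mathbf U\mathbf U^*=(M/J)\sum_j|x_j|^2\,\mathbf I$ for all complex $x_j$. Substituting $x_j=p_j(y)$ on the unit circle gives a matrix of sign polynomials with

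$$\mathbf U(y)\mathbf U(1/y)^T=Md\,\tilde f(y)\,\mathbf I.\tag{14}$$

*Step 2: The key.* Let $\mathbf u$ have $MP$ rows, indexed by $(a,i)$, each made of $M$ consecutive segments of length $Pd$. Segment $b$ of row $(a,i)$ lists the coefficients of

$$\frac1{\sqrt{MPd}}\,U_{ab}(y)\sum_{v=0}^{P-1}H_{iv}y^{dv}.$$

This is a binary key. Let $\mathbf C'_k$ be the part of $\mathbf C_k$ contributed by pairs of columns in the same segment. Comparing coefficients with the help of (14),

$$\mathbf C'_k=\sum_j\tilde f_{k-dj}\,\mathbf I_M\otimes\boldsymbol\Pi_j,\qquad\boldsymbol\Pi_j=\frac1P\sum_{0\le v,\,v+j<P}\mathbf h_v\mathbf h_{v+j}^T.$$

Here $\boldsymbol\Pi_0=\mathbf I$ and $\|\boldsymbol\Pi_j\|\le1$. In particular $\mathbf C_0=\mathbf I$, so the doubled key $\mathbf w$ has orthonormal rows.

*Step 3: Its covariance.* Let $\mathbf K'$ be $\mathbf K$ with the entries between different doubled segments erased. Then $\|\mathbf K-\mathbf K'\|_F^2\le2M\sum_{k\ge1}kr^{2k}\le CM$. Applying (10) within each segment,

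$$\mathbf w\mathbf K'\mathbf w^T=\sum_j\mathbf I_M\otimes\boldsymbol\Pi_j\otimes\mathbf Z_j,\qquad\mathbf Z_j=\sum_k\tilde f_{k-dj}\mathbf M_k.$$

Since $\tilde f$ is symmetric, $\mathbf Z_0$ is diagonal and $\mathbf Z_{-j}=\mathbf Z_j^T$. For $j\ge1$, only indices $k\ge1$ occur. For these indices, Gauss-Markov data satisfy $\mathbf M_k=y^{k-1}\mathbf M_1$ with $y=\rho^2$. Therefore

$$\mathbf Z_j=y^{d(j-1)}\cdot y^{d-1}\tilde f(y)\cdot\mathbf M_1.$$

By (13), uniformly on $\mathcal M_r$,

$$\|\operatorname{off}(\mathbf w\mathbf K\mathbf w^T)\|_F^2\le C\big(MPe^{-4\lambda'd}+M\big),$$

where $C$ depends only on $r$. Since $\mathbf w\mathbf K\mathbf w^T\succeq\Lambda^{-1}\mathbf I$, (3b) gives a bound of the same form on the deficit.

Now let $L\to\infty$ with $d$ and $M$ fixed. Choose $P$ with $L\le2MP=(1+o(1))L$, and keep $L$ rows. For large $L$ the key uses $2MPd\le\lfloor\nu L\rfloor$ columns. The upper limit in (12) is thus at most $Ce^{-4\lambda'(\nu-3)}$, which proves (12) for large $\nu$. ∎

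### E. Exact Exponent and Maximal Length

**Corollary 1 (Exact exponent).** Let $\mathcal C$ be $\mathcal M_r$ or $\mathcal S_r$. Let $\Delta$ be $\Delta_{\rm b}$, or $\Delta_Q$ for any fixed $Q\ge1$. Then

$$\lim_{\nu\to\infty}\ \limsup_{L\to\infty}\ \left|\frac1\nu\ln\frac{L}{\Delta(\mathcal C;\lfloor\nu L\rfloor,L)}-4\lambda(\mathcal C)\right|=0.$$

*Proof:* Combine (4) with (11) or (12), using $\Delta_Q\le\Delta_{\rm b}$. ∎

**Corollary 2 (Longest uniform fingerprint).** Let $N\to\infty$ and $L\sim aN/\ln N$, with $a>0$ fixed.

(i) If $a<4\ln(1/r)$, then $\Delta_{\rm b}(\mathcal M_r;N,L)\le\Delta_{\rm b}(\mathcal S_r;N,L)\to0$.

(ii) If $\mathcal C$ is $\mathcal M_r$ or $\mathcal S_r$, $a>4\lambda(\mathcal C)$ and $Q=N^{o(1)}$, then

$$\Delta_Q(\mathcal C;N,L)\ge N^{1-4\lambda(\mathcal C)/a-o(1)}\to\infty.$$

*Proof:* Substitute $N/L\sim(\ln N)/a$ into (11) and (4), and take $\epsilon$ arbitrarily small. ∎

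**Remark 4.** By deleting rows, (i) extends to shorter fingerprints and (ii) to longer ones. For $\mathcal S_r$ the two constants coincide. For $\mathcal M_r$ they differ by at most $\pi/2$, by (2). Proposition 3 does not close this gap, because it requires $N/L$ to stay fixed as $L$ grows.

## III. Numerical Results

The table evaluates (1) at three values of $r$ from the range of correlations tested in [1]. Its last column evaluates the threshold for $\mathcal S_r$ at $N=2^{15}$, the length used there for Gauss-Markov data, for which $\sqrt N\approx181$. These are values of asymptotic formulas, not simulations or finite-length guarantees.

| $r$ | $4\lambda(\mathcal S_r)$ | $4\lambda(\mathcal M_r)$ | $4\ln(1/r)N/\ln N$ |
|---|---|---|---|
| 0.50 | 2.773 | 4.202 | $\approx8740$ |
| 0.75 | 1.151 | 1.795 | $\approx3630$ |
| 0.95 | 0.205 | 0.322 | $\approx650$ |

At all three values, knowing that the data are Markov raises the exponent by more than half, even though $\rho$ remains unknown.

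## IV. Conclusions

For the two Gaussian classes studied here, designed $\pm1$ keys give fingerprints with vanishing entropy deficit up to lengths of order $N/\ln N$, whereas independent random signs fail at order $\sqrt N$. Integer entries of size $N^{o(1)}$ cannot improve this order. At a large fixed compression ratio, binary keys attain the optimal exponent for every fixed integer alphabet. For Gauss-Markov data, that exponent is given by a complete elliptic integral.

The exact constant in the $N/\ln N$ threshold for $\mathcal M_r$ remains open. Two-dimensional sources, robustness to distortions and key secrecy are not analyzed here.
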